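# The Optimal Sketch Size for Robust Partially-Compressed Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust partially-compressed least-squares (RPC) was proposed as a way to withstand aggressive compression, but it came without an error bound or a rule for its radius. We ask how much compression robustness can absorb, and answer up to universal constants. For relative error $\epsilon$, the answer depends on $\kappa=\|A\|_F\|x_{\rm LS}\|/\|Ax_{\rm LS}\|$ and not on the dimensions of $A$. The optimal number of rows is $\Theta(\kappa^2/\epsilon^4)$ for general sketches, and $\Theta(\kappa^{8/3}/\epsilon^4)$ for sketches with one nonzero per column. RPC attains both with explicit radii, and the lower bounds hold for every way of decoding the compressed data. The same arguments improve the quadratic bound for ridge regression with CountSketch. At fixed accuracy and penalty $\mu$, the optimal size is $\Theta((\|A\|_F^2/\mu)^{4/3})$. When the eigenvalues are bounded by $j^{-\alpha}$ with $\alpha>1$, it is $\Theta(d^{4\alpha/(2\alpha+1)})$ rather than $d^2$, where $d=\mu^{-1/\alpha}$.

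## 1 Introduction

Sketching speeds up least-squares by replacing a tall matrix with a few random combinations of its rows. Let $A\in\mathbb R^{M\times N}$ have full column rank, let $g=A^\top b\ne0$, and let $x_{\rm LS}=(A^\top A)^{-1}g$. Given a random $\Phi\in\mathbb R^{m\times M}$, *partial compression* keeps $g$ exactly and replaces $A^\top A$ by $P^\top P$, where $P=\Phi A$. It is also called the Hessian sketch [12]. Becker, Kawas, Petrik and Ramamurthy [2] introduced its robust version, which guards against perturbations of $P$ of Frobenius norm at most $\rho$. By their Lemma 1, this estimator is

$$x_{\rm RPC}=\operatorname*{argmin}_x\ \tfrac12\big(\|Px\|+\rho\|x\|\big)^2-g^\top x. \tag{1}$$

Their experiments indicate that RPC remains useful at $m=N$, where the plain estimator breaks down. Their error bound, however, is for $\rho=0$ and needs $m\gtrsim N/\epsilon^2$. It excludes CountSketch, their fastest transform, for which they observed large errors on some inputs. They also left the dependence of $\rho$ on $m$ open.

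We ask: **how small can the sketch be once the model is robust, and could a different use of the same data make it smaller?**

We show that RPC is optimal up to a constant factor for both Gaussian sketches and CountSketch, and that the two have different exponents. The result also allows $k$ singular values of $A$ to be arbitrarily large. Table 1 compares our bounds with earlier ones.

| Problem | Sketch | Earlier bound | This paper |
|---|---|---|---|
| Partial compression | Gaussian | $O(N/\epsilon^2)$ [2, 12]; $O(k/\epsilon^2+\kappa^2/\epsilon^4)^\dagger$ | $\Theta(k/\epsilon^2+\kappa^2/\epsilon^4)$ |
| Partial compression | CountSketch | $O(N^2/\epsilon^2)$ [15]; $O(k^2+\kappa^4/\epsilon^4)^\dagger$ | $\Theta(k^2+\kappa^{8/3}/\epsilon^4)$ |
| Ridge, $\lVert A\rVert_F^2\le K\mu$ | CountSketch | $O(K^2)$ [1] | $\Theta(K^{4/3})$ |
| Ridge, $\sigma_j^2\le j^{-\alpha}$, $\mu=d^{-\alpha}$ | CountSketch | $O(d^2)$ [1] | $\Theta(d^{4\alpha/(2\alpha+1)})$ |

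*Table 1: Number of rows. A dagger marks what the argument of [1] gives for a tuned ridge penalty. The last two lines are for fixed accuracy and fixed $\alpha>1$.*

The closest upper bound is due to Avron, Clarkson and Woodruff [1, Corollary 15]. For ridge regression with statistical dimension $d_\mu$, they show that $O(d_\mu^2+d_\mu/\epsilon^2)$ CountSketch rows give a $(1+\epsilon^2)$-approximation. Their proof requires a spectral approximation of $A^\top A+\mu I$. Our bound is never larger and does not require this. The Gaussian rate is the counterpart of known rates for learning norm-bounded linear predictors [13, 16]. What is new in that case is that RPC attains it and that knowing $A^\top b$ allows nothing better.

The quadratic lower bounds for one nonzero per column [10, 11] concern subspace embeddings, so they do not limit arbitrary decoders. The ridge lower bound of [8] concerns one estimator for underdetermined problems. The bounds of [12, 14] cover arbitrary estimators, but only those based on $(\Phi A,\Phi b)$. Our main contribution is the pair of matching bounds for CountSketch.

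## 2 Robust Partial Compression Without Dimension

In this section, we define the problem class, state the main result, and relate RPC to ridge regression. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, and $\|x\|_S^2=x^\top Sx$. The letters $c,C$ denote positive universal constants.

A *Gaussian sketch* has independent $\mathcal N(0,1/m)$ entries. A *CountSketch* [4, 5] has independent columns, each with one random sign in a uniformly random row. As in [2], a vector $x$ is *$\epsilon$-optimal* if $\|A(x-x_{\rm LS})\|\le\epsilon\|Ax_{\rm LS}\|$.

**Definition 1.** For an integer $k\ge0$ and $T,B>0$, the class $\mathcal C(k,T,B)$ consists of the problems $(A,b)$, of any dimensions, such that

$$\sum_{j>k}\sigma_j^2\le T^2,\qquad \|x_{\rm LS}\|\le B\,\|Ax_{\rm LS}\|.$$

We set $\kappa=TB$.

**Definition 2.** A *scheme* with $m$ rows specifies, for each $(M,N)$, a distribution of $\Phi\in\mathbb R^{m\times M}$ and a decoder. The decoder is any measurable, possibly randomized, function of $(\Phi,\Phi A,\Phi b,A^\top b)$. Both may depend on $k,T,B,\epsilon$. The scheme *succeeds* if, for each problem in $\mathcal C(k,T,B)$, its output is $\epsilon$-optimal with probability at least $0.9$. It is *sparse* if every column of $\Phi$ has at most one nonzero entry.

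Schemes include full compression, partial compression and every combination of the two. A sparse scheme may use arbitrary nonzero values and dependent columns.

**Theorem 1 (Optimal sketch size).** *Let $\kappa\ge4$ and $0<\epsilon\le1/100$. The least number of rows of a successful scheme is*

$$\Theta\Big(\frac k{\epsilon^2}+\frac{\kappa^2}{\epsilon^4}\Big)\ \text{ among all schemes},\qquad \Theta\Big(k^2+\frac{\kappa^{8/3}}{\epsilon^4}\Big)\ \text{ among sparse schemes}.$$

*RPC with $\rho=\epsilon^2/(64B)$ attains the first with a Gaussian sketch and the second with CountSketch.*

Sections 3 and 4 prove the upper and lower bounds. The plain estimator $(P^\top P)^{-1}g$ has no such guarantee, since it is undefined whenever $m<N$.

For $\mu>0$, define

$$S_\mu=A^\top A+\mu I,\quad \hat S_\mu=P^\top P+\mu I,\quad x_\mu=S_\mu^{-1}g,\quad \hat x_\mu=\hat S_\mu^{-1}g,\quad d_\mu=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\mu}.$$

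The next lemma is a convenient form of [2, Theorem 1]. Its uncompressed analogue is in [7].

**Lemma 1.** *If $\mu>0$ and $\mu\|\hat x_\mu\|=\rho\|P\hat x_\mu\|$, then $x_{\rm RPC}=\frac{\mu}{\mu+\rho^2}\hat x_\mu$.*

*Proof.* Since $g\neq0$, both $\hat x_\mu$ and $P\hat x_\mu$ are nonzero. At any positive multiple $x$ of $\hat x_\mu$ we have $\|Px\|/\|x\|=\mu/\rho$, so the gradient of (1) is $(1+\rho^2/\mu)\hat S_\mu x-g$. It vanishes at the stated point. The minimizer is unique because the square of a strictly convex norm is strictly convex. ∎

## 3 Approximation Error Bounds

A small CountSketch may fail to approximate $S_\mu$ at the level $\mu$ that the estimator uses. It still approximates $S_\nu$ at a larger level $\nu$. We measure the noise at that level and pay for the ratio $\nu/\mu$.

Put $E=\Phi^\top\Phi-I$ and $W=AS_\nu^{-1/2}$, so that $\|W\|_2\le1$ and $\|W\|_F^2=d_\nu$. For both sketches, expanding the square gives $\mathbb E(x^\top Ey)^2\le2\|x\|^2\|y\|^2/m$. Summing over columns gives the standard estimate

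$$\mathbb E\|X^\top EY\|_F^2\le\frac2m\|X\|_F^2\|Y\|_F^2. \tag{2}$$

For Gaussian sketches, we also use the sample covariance bound of [9]. It states that $m$ samples from $\mathcal N(0,\Sigma)$ estimate $\Sigma$ with expected spectral error at most $C(\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m)$.

By Markov's inequality, $\|W^\top EW\|_2\le1/2$ with probability at least $0.95$, provided $m\ge Cd_\nu$ for a Gaussian sketch or $m\ge160d_\nu^2$ for CountSketch. On that event,

$$\hat S_\nu\succeq\tfrac12S_\nu. \tag{3}$$

**Lemma 2.** *If (3) holds and $0<\mu\le\nu$, then for every $y$,*

$$\|\hat S_\mu^{-1}A^\top Ey\|_{S_\nu}\le\frac{2\nu}{\mu}\,\|W^\top Ey\|.$$

*Proof.* Let $e=\hat S_\mu^{-1}A^\top Ey$. Since $\hat S_\mu\succeq(\mu/\nu)\hat S_\nu$,

$$\frac\mu{2\nu}\|e\|_{S_\nu}^2\le e^\top\hat S_\mu e=e^\top A^\top Ey\le\|e\|_{S_\nu}\|W^\top Ey\|.\qquad∎$$

Comparing two regularization levels is familiar in sketched preconditioning, e.g. [6], where their ratio determines a number of iterations. Here it multiplies the noise of a single solve. This leads to the quantity

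$$\Psi(\mu,\epsilon)=\min_{\nu\ge\mu}\Big\{d_\nu^2+\frac{\nu^2}{\mu^2}\,\frac{d_\nu}{\epsilon^2}\Big\}. \tag{4}$$

The choice $\nu=\mu$ recovers the sketch size in [1].

**Theorem 2 (Guarantee for RPC).** *Let $\epsilon\in(0,1)$ and $\|x_{\rm LS}\|\le B\|Ax_{\rm LS}\|$. Set $\rho=\epsilon^2/(64B)$ and $\mu_0=\epsilon^2/(256B^2)$. Then $x_{\rm RPC}$ is $\epsilon$-optimal with probability at least $0.9$ when*

- *(i) $\Phi$ is Gaussian and $m\ge Cd_{\mu_0}/\epsilon^2$, or*
- *(ii) $\Phi$ is a CountSketch and $m\ge C\,\Psi(\mu_0,\epsilon)$.*

The proof is in Appendix A. The level in Lemma 1 depends on the sketch, so the proof controls a whole segment of the ridge path.

**Lemma 3.** *If $\sum_{j>k}\sigma_j^2\le T^2$ and $K=T^2/\mu$, then $d_\mu\le k+K$ and*

$$\Psi(\mu,\epsilon)\le6k^2+6(K/\epsilon)^{4/3}+(k+K)/\epsilon^2.$$

*Proof.* For every $\nu$ we have $d_\nu\le k+T^2/\nu$. Let $r=\max\{k,(K/\epsilon)^{2/3}\}$. If $K\le r$, the choice $\nu=\mu$ gives $\Psi\le4r^2+(k+K)/\epsilon^2$. Otherwise take $\nu=T^2/r>\mu$. Then $d_\nu\le2r$ and $\nu/\mu=K/r$, so $\Psi\le4r^2+2K^2/(r\epsilon^2)\le6r^2$. ∎

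At $\mu=\mu_0$ we have $K=256\kappa^2/\epsilon^2$. Since $k/\epsilon^2\le k^2+\epsilon^{-4}$ and $\kappa\ge1$, both upper bounds in Theorem 1 follow.

### 3.1 Choosing the Radius

The class grows with $B$, so we may replace $B$ by the largest value that $m$ supports. This is $c\epsilon^2\sqrt m/T$ for a Gaussian sketch and $c\epsilon^{3/2}m^{3/8}/T$ for CountSketch. The sizes in Theorem 1 are therefore also attained by

$$\rho=C\,\frac{T}{\sqrt m}\quad\text{(Gaussian)},\qquad \rho=C\,\frac{\sqrt\epsilon\,T}{m^{3/8}}\quad\text{(CountSketch)}.$$

Neither radius depends on $b$ or on the size of the solution, much as in the square-root lasso [3]. For $k=0$, one can compute $T=\|A\|_F$ in the pass that forms $A^\top b$.

## 4 Lower Bounds for Arbitrary Decoders

**Theorem 3 (Lower bounds).** *Let $\kappa\ge4$ and $0<\epsilon\le1/100$.*

- *(i) Every successful scheme has $m\ge c(k/\epsilon^2+\kappa^2/\epsilon^4)$.*
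- *(ii) Every successful sparse scheme has $m\ge c(k^2+\kappa^{8/3}/\epsilon^4)$.*

The proof is in Appendix B. Part (ii) rests on two lemmas. The first turns a direction missed by both the sketch and $A^\top b$ into an error that no decoder can avoid.

**Lemma 4.** *Fix matrices $\bar\Phi,\bar A$, a matrix $S\succ0$, and vectors $\bar x,\bar g$. Suppose $z\ne0$ satisfies $\bar\Phi\bar Az=0$ and $\bar g^\top z=0$. Let $Q$ be a uniformly random orthogonal matrix. Then any $x$ computed from $(\bar\Phi\bar AQ,\,Q^\top\bar g)$ satisfies, with probability at least $1/2$,*

$$\|Qx-\bar x\|_S\ge|z^\top\bar x|\,/\,\|z\|_{S^{-1}}.$$

*Proof.* Fix any randomness used to compute $x$, and let $R=I-2zz^\top/\|z\|^2$. The matrices $Q$ and $RQ$ have the same distribution. They give the same data, and hence the same $x$. The midpoint $w$ of $Qx$ and $RQx$ is orthogonal to $z$, so

$$|z^\top\bar x|=|z^\top(w-\bar x)|\le\|z\|_{S^{-1}}\|w-\bar x\|_S.$$

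By convexity of the norm, the claimed inequality holds for at least one of $Q$ and $RQ$. ∎

The second supplies such a direction, by the birthday argument used in [11].

**Lemma 5.** *Let $\Phi\in\mathbb R^{m\times M}$ have at most one nonzero per column, with $1\le m\le n^2/20$ and $M\ge n^2$. Let $\bar\Phi$ consist of $n$ distinct uniformly random columns of $\Phi$. Independently, let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. With probability at least $0.49$, there is a unit vector $u$ with $\bar\Phi u=0$ and $|u^\top v|\ge n^{-1/2}$.*

*Proof.* Label each column by the row of its nonzero entry, giving zero columns label 1. If columns are drawn with replacement, the chance of distinct labels is largest for uniform labels. It is thus at most $e^{-n(n-1)/(2m)}\le e^{-5}$. Conditioning on distinct columns at most doubles this.

Two columns with the same label are linearly dependent. So with probability at least $0.98$, there is a unit kernel vector $u$ supported on two coordinates $i,j$, chosen independently of $v$. With conditional probability at least $1/2$, we have $|u^\top v|=(|u_i|+|u_j|)/\sqrt n\ge n^{-1/2}$. ∎

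## 5 Fully-Compressed Ridge Regression

The same lemmas apply to the usual sketch-and-solve method. Let $f(x)=\|Ax-b\|^2+\mu\|x\|^2$, and let $\tilde x$ minimize $\|\Phi(Ax-b)\|^2+\mu\|x\|^2$. In this section, the goal is an output $x$ with

$$f(x)\le(1+\epsilon^2)\min f\quad\text{with probability at least }0.9, \tag{5}$$

and decoders see $(\Phi,\Phi A,\Phi b)$.

**Theorem 4 (Ridge regression).** *Let $0<\epsilon\le1/2$. For every $(A,b)$, a CountSketch with $m\ge C\,\Psi(\mu,\epsilon)$ rows makes $\tilde x$ satisfy (5). This is optimal among all sparse schemes on each of the following classes.*

- *(i) On matrices with $\|A\|_F^2\le K\mu$, where $K\ge\epsilon^{-2}$, the optimal size is $\Theta\big((K/\epsilon)^{4/3}\big)$.*
- *(ii) On matrices with $\sigma_j^2\le j^{-\alpha}$, where $\alpha>1$, $\mu=d^{-\alpha}$ and $d\ge\epsilon^{-2}$, it is $\Theta\big((d^\alpha/\epsilon)^{4/(2\alpha+1)}\big)$, with constants depending only on $\alpha$.*

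The proof is in Appendix C. In (ii), the largest statistical dimension in the class has order $d$. For example, when $\alpha=2$ and $\epsilon$ is fixed, the optimal size is $d^{8/5}$, while the bound of [1] is $d^2$.

## 6 Conclusion

With a suitable radius, robust partial compression needs a number of rows that does not depend on the dimensions of the problem. On the classes $\mathcal C(k,T,B)$, no decoder improves on it by more than a constant factor. Using one nonzero per column raises the dependence on $\kappa$ from $\kappa^2$ to $\kappa^{8/3}$, which is less than the $\kappa^4$ suggested by embedding arguments.

Our bounds are for constant success probability, and the constants are not optimized. The lower bounds are worst-case over classes of matrices. We do not claim that (4) is sharp for every individual spectrum.

## Appendix A: Proof of Theorem 2

Scale $b$ so that $\|Ax_{\rm LS}\|=1$. Note that $\rho B=\epsilon^2/64$ and $\mu_0B=\rho/4$. Take $\nu=\mu_0$ in case (i), and a minimizer in (4) in case (ii). In both cases, (3) holds with probability at least $0.95$, and

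$$m\ge C(\nu/\mu_0)^2d_\nu/\epsilon^2. \tag{6}$$

**The uncompressed path.** Diagonalizing $A^\top A$ shows that $\|x_\mu\|\le B$, that $\|x_{\rm LS}-x_\mu\|\le B$, and that $\mu\|x_\mu\|$ is nondecreasing. Define the deterministic level

$$\mu_1=\max\{\mu\le\nu:\ \mu\|x_\mu\|\le2\rho\},$$

which is at least $\mu_0$. Since $A^\top A(x_{\rm LS}-x_\mu)=\mu x_\mu$, for $\mu\le\mu_1$ we have

$$\|A(x_{\rm LS}-x_\mu)\|^2=\mu x_\mu^\top(x_{\rm LS}-x_\mu)\le2\rho B=\epsilon^2/32. \tag{7}$$

The derivative of the path is $\dot x_t=-S_t^{-1}x_t$, and $\|AS_t^{-1}\|_2\le1/(2\sqrt t)$. Therefore

$$\int_0^{\mu_1}\|A\dot x_t\|\,dt\le\int_0^\infty\frac{\min\{B,2\rho/t\}}{2\sqrt t}\,dt=2\sqrt{2\rho B}\le1.$$

**The compressed path.** Let

$$\Gamma=\sup_{0<\mu\le\mu_1}\|W^\top EAx_\mu\|\le\|W^\top EAx_{\rm LS}\|+\int_0^{\mu_1}\|W^\top EA\dot x_t\|\,dt.$$

By (2), $\mathbb E\Gamma\le2\sqrt{2d_\nu/m}$. By (6) and Markov's inequality, $2\nu\Gamma\le\epsilon\mu_0/16$ with probability at least $0.95$. Assume this and (3). The rest of the proof is deterministic.

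Let $\mu\in[\mu_0,\mu_1]$ and $e_\mu=\hat x_\mu-x_\mu=-\hat S_\mu^{-1}A^\top EAx_\mu$. Lemma 2 gives $\|e_\mu\|_{S_\nu}\le\epsilon\mu_0/(16\mu)$. Hence

$$\|Ae_\mu\|\le\frac\epsilon{16},\qquad \mu\|e_\mu\|\le\frac{\epsilon\mu_0}{16\sqrt\nu}\le\frac{\epsilon\sqrt{\mu_0}}{16}=\frac\rho4. \tag{8}$$

Together with (7), this gives, throughout $[\mu_0,\mu_1]$,

$$\|A(\hat x_\mu-x_{\rm LS})\|\le\epsilon/4,\qquad\|\hat x_\mu\|\le2B. \tag{9}$$

**The level selected by RPC.** By (9), $g^\top\hat x_{\mu_0}\in[3/4,5/4]$ and $\mu_0\|\hat x_{\mu_0}\|^2\le1/64$. The identity $\|P\hat x_\mu\|^2=g^\top\hat x_\mu-\mu\|\hat x_\mu\|^2$ then gives $1/2<\|P\hat x_{\mu_0}\|\le5/4$. In particular,

$$\mu_0\|\hat x_{\mu_0}\|\le\rho/2<\rho\|P\hat x_{\mu_0}\|.$$

Diagonalizing $P^\top P$ shows that $\mu\|\hat x_\mu\|$ is nondecreasing with limit $\|g\|>0$, and that $\|P\hat x_\mu\|$ is nonincreasing with limit $0$. So there is $\hat\mu>\mu_0$ with

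$$\hat\mu\|\hat x_{\hat\mu}\|=\rho\|P\hat x_{\hat\mu}\|\le5\rho/4. \tag{10}$$

If $\hat\mu\le\mu_1$, then (9) applies to $\hat\mu$.

Suppose instead that $\hat\mu>\mu_1$. By (8), (10) and monotonicity, $\mu_1\|x_{\mu_1}\|\le5\rho/4+\rho/4<2\rho$. The definition of $\mu_1$ then forces $\mu_1=\nu$. Put $h=\hat x_\nu-\hat x_{\hat\mu}$, so that $\hat S_\nu h=(\hat\mu-\nu)\hat x_{\hat\mu}$. Comparing coordinates in the eigenbasis of $P^\top P$ gives $\|h\|\le\|\hat x_\nu\|\le2B$. By (3) and (10),

$$\|Ah\|^2\le2h^\top\hat S_\nu h\le2\|h\|\,\hat\mu\|\hat x_{\hat\mu}\|\le5\rho B=5\epsilon^2/64.$$

We combine this with (9) at $\mu=\nu$. In both cases, $\|A(\hat x_{\hat\mu}-x_{\rm LS})\|\le0.53\epsilon$.

Finally, Lemma 1 gives $x_{\rm RPC}=(1-\eta)\hat x_{\hat\mu}$ with $0\le\eta\le\rho^2/\mu_0=\epsilon^2/16$. Thus $\|A(x_{\rm RPC}-x_{\rm LS})\|\le0.53\epsilon+\epsilon^2/16<\epsilon$. ∎

## Appendix B: Proof of Theorem 3

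We draw a random problem independently of $\Phi$. Two reductions are used in both parts.

**Scaling.** Suppose $\|A\|_F\le T_0$ and $\|x_{\rm LS}\|\le B_0\|Ax_{\rm LS}\|$, where $T_0,B_0$ are deterministic. Multiplying $A$ by $B_0/B$ puts the problem in $\mathcal C(k,T,B)$, provided that either $N\le k$ or $T_0B_0\le\kappa$.

**Removing $\Phi b$.** Given a random problem with $M_0$ rows, place its rows at distinct uniformly random positions among $M\ge\max\{100mM_0,M_0^2\}$. Fill the other rows of $A$ with zeros, and the other entries of $b$ with independent $\mathcal N(0,t^2)$ variables. This changes neither $A^\top A$ nor $A^\top b$.

For each $\Phi$, fix at most $m$ columns that span its range. The random positions avoid them with probability at least $0.99$. On that event, condition on everything except the added entries. Then $\Phi b$ is a nondegenerate Gaussian on the range of $\Phi$, with fixed mean and covariance proportional to $t^2$. As $t\to\infty$, its total variation distance from the centered Gaussian tends to zero. The centered Gaussian can be simulated from $\Phi$ and the positions.

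By dominated convergence, for large $t$ we may therefore replace the decoder by one that sees only $\Phi$, the positions, $\Phi A$ and $A^\top b$. This changes the probability of any event concerning its error by at most $0.02$.

### B.1 General Schemes

We reduce to the standard Bayesian lower bound for Gaussian regression, using a problem in which $A^\top b$ is constant. Let

$$\tau=20\epsilon,\qquad n=\max\{k-1,\ \lfloor\kappa^2/(80\tau^2)\rfloor\}\ge c(k+\kappa^2/\epsilon^2).$$

Suppose for contradiction that a successful scheme has $m\le n/(200\tau^2)$.

Let $y\in\mathbb R^{M_0}$ and $Z\in\mathbb R^{M_0\times n}$ have independent $\mathcal N(0,1/M_0)$ entries. Independently, let $\theta\sim\mathcal N(0,\tau^2I_n/n)$. Define

$$A=[\sqrt n\,(y-Z\theta),\ Z],\qquad b=\sqrt n\,A(A^\top A)^{-1}e_1,$$

so that $N=n+1$ and $A^\top b=\sqrt n\,e_1$.

For $x=(x_1,x')$, put $Fx=(\sqrt n\,x_1,\ x'-\sqrt n\,x_1\theta)$, and let $H=[y,Z]^\top[y,Z]$. Then $A^\top A=F^\top HF$ and $Fx_{\rm LS}=H^{-1}e_1$. Also $F^{-1}e_1=(n^{-1/2},\theta)$ and $\|F\|_F^2=n(2+\|\theta\|^2)$.

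With probability at least $0.9$, $\|\theta\|^2\le10\tau^2\le0.4$. Moreover, $H\to I$ in probability as $M_0\to\infty$. So for large $M_0\ge m$, the following hold together with probability at least $0.89$:

- $\|A\|_F^2\le3n$ and $\|x_{\rm LS}\|^2\le\frac43(1/n+10\tau^2)\|Ax_{\rm LS}\|^2$;
- every $\epsilon$-optimal $x$ satisfies $\|Fx-e_1\|\le2\epsilon$.

Either $N=k$, or $T_0^2B_0^2=4+40n\tau^2\le\kappa^2$. So the first item puts the scaled problem in the class. By the second item, an $\epsilon$-optimal $x$ gives an estimate $\hat\theta=x'/(\sqrt n\,x_1)$ within $4\epsilon$ of $\theta$. We thus obtain such an estimate, without $\Phi b$, with probability at least $0.9\cdot0.89-0.02>0.78$.

Now fix $\Phi$ and the positions. Replace the relevant $m\times M_0$ submatrix by one with $m$ orthonormal rows whose row space contains the original one. This only adds information. The data are then equivalent to $(G,\gamma-G\theta)$, where $G\in\mathbb R^{m\times n}$ and $\gamma\in\mathbb R^m$ are independent standard Gaussians. The posterior of $\theta$ is Gaussian with covariance $(n\tau^{-2}I+G^\top G)^{-1}$.

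With probability at least $0.99$, $\operatorname{tr}G^\top G\le100mn\le n^2/(2\tau^2)$. In that case, at least $p=\lceil n/2\rceil$ eigenvalues of the posterior covariance are at least $\tau^2/(2n)$. By Anderson's inequality, among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. So any ball of radius $4\epsilon$ has posterior mass at most

$$\Pr(\chi_p^2\le0.16p)\le(0.16e^{0.84})^{p/2}<0.61.$$

The estimate therefore succeeds with probability at most $0.62$, a contradiction. Hence $m>n/(200\tau^2)$, which proves (i).

### B.2 Sparse Schemes

Let

$$\tau=5\epsilon,\qquad n=\max\{k-1,\ \lfloor(\kappa^2/10)^{2/3}/\tau^2\rfloor\},\qquad L=\max\{1,\tau\sqrt n\},\qquad N=n+1.$$

Since $n\ge c(k+\kappa^{4/3}/\epsilon^2)$, it suffices to rule out $m\le n^2/20$.

Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$ and, independently, a uniformly random orthogonal $Q\in\mathbb R^{N\times N}$. Let $D\in\mathbb R^{n\times n}$ be symmetric, with eigenvalue $\sqrt{nL}$ on $v$ and $\sqrt L$ on $v^\perp$. With $\bar A=[D,\ 0]\in\mathbb R^{n\times N}$, define

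$$A=\begin{bmatrix}\bar AQ\\ I_N\end{bmatrix},\qquad b=\begin{bmatrix}v\\ \tau Q^\top e_N\end{bmatrix}.$$

Then $A^\top A=Q^\top SQ$, $A^\top b=Q^\top\bar g$ and $x_{\rm LS}=Q^\top\bar x$, where

$$S=\operatorname{diag}(D^2+I,\ 1),\qquad\bar g=(\sqrt{nL}\,v,\ \tau),\qquad\bar x=\Big(\frac{\sqrt{nL}}{nL+1}\,v,\ \tau\Big).$$

**Membership in the class.** We have

$$\|A\|_F^2\le3nL,\qquad\|x_{\rm LS}\|^2\le\frac1{nL}+\tau^2,\qquad\|Ax_{\rm LS}\|^2=\frac{nL}{nL+1}+\tau^2\in[\tfrac12,2].$$

So we may take $T_0^2B_0^2=6+6nL\tau^2$. Either $N=k$, or

$$nL\tau^2=\max\{n\tau^2,(n\tau^2)^{3/2}\}\le\kappa^2/10.$$

In the second case $T_0B_0\le\kappa$, because $\kappa\ge4$. The scaled problem is therefore always in the class.

**The error.** Pad the problem as above, and let $\bar\Phi$ be the columns of $\Phi$ at the positions of the first $n$ rows. Fix $\Phi$, the positions and $v$. The identity block contributes a known matrix to $\Phi A$. So the decoder's information about $Q$ is $(\bar\Phi\bar AQ,\,Q^\top\bar g)$.

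By Lemma 5, with probability at least $0.49$ there is a unit vector $u\in\ker\bar\Phi$ for which $s=u^\top v$ satisfies $s^2\ge1/n$. Set

$$z=(D^{-1}u,\ -s/\tau).$$

Then $\bar\Phi\bar Az=\bar\Phi u=0$ and $\bar g^\top z=s-s=0$. Since $L^2\ge\tau^2n\ge\tau^2/s^2$, we also have

$$|z^\top\bar x|=\frac{nL}{nL+1}|s|\ge\frac{|s|}2,\qquad\|z\|_{S^{-1}}^2\le\frac1{L^2}+\frac{s^2}{\tau^2}\le\frac{2s^2}{\tau^2}.$$

By Lemma 4, with conditional probability at least $1/2$ the output $x$ satisfies

$$\|A(x-x_{\rm LS})\|=\|Qx-\bar x\|_S\ge\frac\tau{2\sqrt2}>\sqrt2\,\epsilon\ge\epsilon\|Ax_{\rm LS}\|.$$

The original scheme thus fails with probability at least $0.49/2-0.02>0.1$. This proves (ii). ∎

## Appendix C: Proof of Theorem 4

**Upper bound.** Let $\nu$ attain the minimum in (4), and let $y=b-Ax_\mu$. Since $A^\top y=\mu x_\mu$, the normal equations give $\tilde x-x_\mu=\hat S_\mu^{-1}A^\top Ey$. By (2) and Markov's inequality, with probability at least $0.9$ both (3) and $\|W^\top Ey\|^2\le40d_\nu\|y\|^2/m$ hold. Lemma 2 and $\|y\|^2\le\min f$ then give

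$$f(\tilde x)-\min f=\|\tilde x-x_\mu\|_{S_\mu}^2\le\|\tilde x-x_\mu\|_{S_\nu}^2\le\frac{160\,\nu^2d_\nu}{\mu^2m}\|y\|^2\le\epsilon^2\min f.$$

**Lower bound.** We claim that no sparse scheme with $m\le n^2/20$ achieves (5) for all problems with $n$ columns and

$$\sigma_1^2\le\mu L,\qquad L=\max\{1,2\epsilon\sqrt n\}. \tag{11}$$

By scaling, take $\mu=1$. Draw $v$ as in Lemma 5 and, independently, a uniformly random orthogonal $Q\in\mathbb R^{n\times n}$. Set

$$D=\sqrt L\,(I-vv^\top)+vv^\top,\qquad A=DQ,\qquad b=2v.$$

Place these rows at distinct random positions among $M\ge n^2$, padding $A$ and $b$ with zeros. With $S=D^2+I$, we have $f(x)=2+\|Qx-v\|_S^2$. The vector $\Phi b$ does not depend on $Q$.

Take $u$ from Lemma 5, and let $s=u^\top v$ and $z=D^{-1}u$. Then $\bar\Phi Dz=0$, $z^\top v=s$, and

$$\|z\|_{S^{-1}}^2\le\frac1{L^2}+\frac{s^2}2\le s^2\Big(\frac1{4\epsilon^2}+\frac12\Big)<\frac{s^2}{2\epsilon^2}.$$

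Apply Lemma 4 with $\bar A=D$, $\bar x=v$ and $\bar g=0$. With probability at least $0.49/2$, the output has $f(x)>2+2\epsilon^2=(1+\epsilon^2)\min f$. This proves the claim.

**Class (i).** Let $r=(K/\epsilon)^{2/3}$, so that $4\le r\le K$. Since $K/\epsilon^2\le r^2$, Lemma 3 with $k=0$ gives $\Psi\le7r^2$. For $n=\lfloor r/2\rfloor$ we have $nL\le K$. So the matrices in (11) belong to the class, and $m\ge cr^2$ is necessary.

**Class (ii).** Let $r=(d^\alpha/\epsilon)^{2/(2\alpha+1)}$, so that $4\le r\le d$. Take $\nu=r^{-\alpha}\ge\mu$. Then

$$d_\nu\le\int_0^\infty\min\{1,(r/t)^\alpha\}\,dt=\frac{\alpha r}{\alpha-1},\qquad\frac{\nu^2}{\mu^2\epsilon^2}=r,$$

so $\Psi=O_\alpha(r^2)$. For $n=\lfloor r/2\rfloor$ we have $n\le d$ and $2\epsilon n^{\alpha+1/2}\le d^\alpha$, which give $\mu L\le n^{-\alpha}$. So the matrices in (11) belong to the class, and $m\ge cr^2$ is necessary. ∎
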